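\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumerate,fullpage,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\GG}{\mathcal{G}}
\DeclareMathOperator{\supp}{supp}

\title[Stable singularities in adversarial classification]{Adversarial Classification: Stable Singularities of Optimal Decision Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the smoothness of optimal classifiers when an adversary may move each input by Euclidean distance $\e$. Garc\'ia Trillos and Murray described these classifiers by a geometric flow, for small $\e$ and conditionally on regularity. They asked whether minimizers are smooth and whether singularities can appear. We show that singularities appear and cannot be perturbed away. In every dimension $d\ge4$ we construct Gaussian mixtures whose Bayes classifier is a prescribed ball or half-space and for which, on an open interval of budgets $\e$, no minimizer of the adversarial risk has a $C^2$ boundary. The same holds for all nearby distributions with positive continuous densities. For a generic smooth distribution it holds at every $\e>0$. We also show that one Gaussian per class is enough to destroy smoothness. For suitable centered Gaussians in $\R^{2k+1}$, $k\ge2$, every optimal boundary fails to be $C^{2,\alpha}$, for all $\alpha>1/k$, along a product of spheres that has codimension one in the boundary.
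\end{abstract}

\maketitle

\noindent\textbf{\textit{Keywords and phrases.}} adversarial learning, classification, regularity, geometric flow, optimal transportation

\section{Introduction}

Training against an adversary is a standard way to protect a classifier from small perturbations of its inputs, and it is widely thought of as a form of regularization. An irregular decision boundary exposes many points to attack, so one expects the adversary to favor smooth boundaries. In this work we show that this expectation has a definite limit. The adversary can force a singularity on every optimal classifier even when the densities are real analytic and the optimal un-robust boundary is a hyperplane.

We consider binary classification in $\R^d$, with class densities $\rho_0,\rho_1$, class probabilities $w_0,w_1$, and an adversary who may move each input by Euclidean distance at most $\e$. A classifier is the indicator of a set $A$. Garc\'ia Trillos and Murray \cite{GTM} showed that a sufficiently regular minimizer of the adversarial risk satisfies
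\begin{equation}\label{eq:EL}
w_1\rho_1(z-\e N)\prod_{i=1}^{d-1}|1-\e\kappa_i|=w_0\rho_0(z+\e N)\prod_{i=1}^{d-1}|1+\e\kappa_i|,\qquad z\in\partial A,
\end{equation}
where $N$ is the outer unit normal and the $\kappa_i$ are the principal curvatures. Differentiating in $\e$ gives an evolution equation that starts at the Bayes classifier and initially moves by weighted mean curvature. They proved that if the weighted densities cross transversally, then a classical solution of this equation is a global minimizer for small $\e$ \cite[Theorem 6.4]{GTM}.

Their concluding section asks how far this picture extends. It raises the smoothness of minimizers and the possible appearance of singularities as open questions. It also suggests that the flow should describe the minimizers near any budget at which the solution is unique, the exceptional budgets probably forming a discrete set. Our results, stated informally, are as follows.

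\begin{theorem}\label{thm:informal}\leavevmode
\begin{enumerate}[(i)]
\item Let $d\ge4$. There are Gaussian mixtures, with any prescribed ball or half-space as Bayes classifier, such that for all $\e$ in an open interval no minimizer has a $C^2$ boundary. This persists for all nearby distributions with positive continuous densities.
\item Let $d\ge4$. For a Baire-generic distribution with smooth positive densities, there is no $\e>0$ at which some minimizer has a $C^2$ boundary.
\item Let $2\le k<m<2k$. There are two centered Gaussians in $\R^{m+k}$ such that, for all $\e$ in an interval, the boundary of every minimizer contains a product of spheres of dimension $m+k-2$. Near no point of this product is the boundary $C^{2,\alpha}$ with $\alpha>m/k-1$.
\end{enumerate}
\end{theorem}

The precise statements are Theorems \ref{thm:main}, \ref{thm:generic} and \ref{thm:gauss}. It matters that they concern \emph{every} minimizer. The adversarial risk often ignores the labels on an open region, and then some minimizers are irregular for trivial reasons. The question is whether a smooth one can be selected.

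These results also limit the analogy, drawn in \cite{GTM}, with explicit perimeter regularization. For smooth positive densities, minimizers of the perimeter-regularized risk have smooth boundaries when $d\le7$, by the classical regularity theory (see \cite{Maggi}). The adversarial problem has stable singularities already when $d=4$.

The mechanism is geometric. Let $F$ and $G$ be the sets of points that robustly receive the labels $1$ and $0$. They lie at distance $2\e$ from each other, and \eqref{eq:EL} says that $z-\e N\mapsto z+\e N$ transports weighted area from $\partial F$ to $\partial G$. We force both $F$ and $G$ to have a corner. When $d=4$, the face of $F$ that looks at $G$ is close to a cone over a triangle, and the opposing face of $G$ is close to the cone over the same triangle turned upside down. If $\partial A$ were twice differentiable midway between the corners, its second fundamental form would produce a symmetric positive definite matrix taking one cone to the other. There is no such matrix.

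Section \ref{sec:lit} reviews related work. Section \ref{sec:setup} describes the model and gives optimality conditions that need no regularity. Section \ref{sec:corner} proves (i) and (ii), and Section \ref{sec:gauss} proves (iii). Section \ref{sec:conclusion} lists what remains open. An elementary geometric lemma is proved in the Appendix.

\section{Related literature}\label{sec:lit}

\subsection{Adversarial learning}
The duality between adversarial classification and optimal transport goes back to \cite{BCM,PJ} and was extended to unbalanced classes in \cite{GTM}. Minimizers exist by \cite{AFM,BGTM}. Complementary slackness is developed in \cite{FNW,Frank}, and \cite{Frank} introduces a notion of uniqueness that disregards irrelevant labels. The regime $\e\to0$ has been studied through $\Gamma$-convergence \cite{BS}, mean curvature flow \cite{BLS} and Hausdorff convergence \cite{MM,MMS}. The recent paper \cite{MMS} points out that the regularity of minimizers is not well understood, and it uses barriers to avoid relying on \eqref{eq:EL}.

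The closest earlier work is that of Bungert, Garc\'ia Trillos and Murray \cite{BGTM}. They prove that some minimizer has a $C^{1,1/3}$ boundary, for general data distributions including empirical ones. They also remark that in this generality one should not expect more than $C^{1,1}$. That leaves open whether smooth positive densities give smooth boundaries, as the ellipticity of \eqref{eq:EL} suggests. We know of no earlier result that excludes all smooth minimizers for such densities. For two Gaussians with a common covariance, the known optimal classifiers are linear or constant \cite{BCM,DHHR}.

\subsection{Regularity of optimal transport}
Smooth densities can have irregular optimal maps because the target is not convex \cite{Caffarelli} or because of the cost function \cite{Loeper}. As in \cite{Loeper}, we concentrate mass in order to force a geometric configuration. Here, however, the transport takes place between two unknown hypersurfaces.

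Collins and Tong \cite{CT} study quadratic transport at corners of convex domains. They show that when the two tangent cones are strongly oblique, the sections of the potential are round. Step 3 in the proof of Proposition \ref{prop:corner} adapts this idea. Homogeneous maps between such cones are constructed in \cite{CFT}. The exponent in Section \ref{sec:gauss} is the natural homogeneity for transport between densities that vanish like powers of the distance to the boundary \cite{JS,CT}. Our proofs do not use the theorems of these papers.

\section{Problem setup}\label{sec:setup}

Let $\nu$ be a probability measure on $\R^d\times\{0,1\}$, and write $P_i=\nu(\cdot\times\{i\})=w_i\rho_i\,dx$. We write $B(x,r)$ for an open Euclidean ball, $d(x,E)$ for the distance to a set, and $E^t=\{x:d(x,E)<t\}$. The adversarial risk of a Borel set $A$ is
\[
R_\e(\mathds 1_A)=P_0(\{d(\cdot,A)\le\e\})+P_1(\{d(\cdot,A^c)\le\e\}).
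\]
A \emph{minimizer} is a set that minimizes $R_\e$ among all Borel sets. Positive level sets of a distance function are Lebesgue null, so it does not matter whether attacks range over open or closed balls. Whenever we speak of minimizers, we assume the following.

\begin{assumption}\label{ass}
On every compact set, $w_0\rho_0$ and $w_1\rho_1$ are bounded above and below by positive constants.
\end{assumption}

We say that $\partial A$ is \emph{twice differentiable} at $z$ if near $z$ it is the graph of a $C^1$ function whose gradient is differentiable at the point corresponding to $z$. The unit normal is then differentiable at $z$, and its differential is a symmetric map of the tangent space. We call $A$ \emph{singular} if $\partial A$ has a point at which it is not twice differentiable.

\subsection{Necessary conditions without regularity}
Throughout, $\ell=2\e$. A pair of Borel sets $(F,G)$ is \emph{admissible} if $|x-y|\ge\ell$ for all $x\in F$ and $y\in G$. Its value is
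\[
J(F,G)=P_1(F)+P_0(G).
\]
The \emph{cores} of a set $A$ are
\[
F=\overline{\{d(\cdot,A^c)>\e\}},\qquad G=\overline{\{d(\cdot,A)>\e\}}.
\]
If $x\in F$, $y\in G$ and $|x-y|=\ell$, we call $(x,y)$ a \emph{contact pair}, and we call each point a \emph{partner} of the other. Part (a) below is a standard reformulation; compare \cite{BCM,PJ}.

\begin{lemma}\label{lem:cores}
Let $F,G$ be the cores of a minimizer $A$. The following statements hold, as do those obtained by exchanging the classes.
\begin{enumerate}[(a)]
\item $(F,G)$ maximizes $J$ among admissible pairs, and $J(F,G)=1-R_\e(\mathds 1_A)$.
\item $F=\overline{\{d(\cdot,G)>\ell\}}$. In particular, every point of $\partial F$ has a partner, and $\partial F$ is null.
\item The midpoint $z$ of a contact pair $(x,y)$ lies on $\partial A$, and the balls $B(x,\e)$, $B(y,\e)$ do not meet $\partial A$. If $\partial A$ is $C^1$ near $z$, then $(y-x)/\ell$ is a unit normal at $z$.
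\item Any two contact pairs satisfy $(x-x')\cdot(y-y')\ge0$. If equality holds, then $(x,y')$ and $(x',y)$ are also contact pairs.
\item For compact $E\subset F$ and $t>0$, we have $P_1(E^t\setminus F)\le P_0(G\cap E^{\ell+t})$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x\in F$ and $y\in G$ we have $B(x,\e)\subset A$ and $B(y,\e)\subset A^c$. This gives admissibility and (c). The closures in the definition of the cores add only null sets, so $J(F,G)=1-R_\e(\mathds 1_A)$. If $(F',G')$ is admissible, then the set $(F')^\e$ has risk at most $1-J(F',G')$. This proves (a).

Let $U=\{d(\cdot,G)>\ell\}$. The pair $(F\cup U,G)$ is admissible, so the open set $U\setminus F$ is null and hence empty. Conversely, $F$ is the closure of its interior, and its interior lies in $U$. This proves (b). Part (d) follows from
\[
2(x-x')\cdot(y-y')=|x-y'|^2+|x'-y|^2-|x-y|^2-|x'-y'|^2 .
\]
For (e), compare $(F,G)$ with the admissible pair $(F\cup E^t,\,G\setminus E^{\ell+t})$.
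\end{proof}

\subsection{Duality and symmetry}
This subsection is needed only in Section \ref{sec:gauss}. Let $\nu^S$ be $\nu$ with the labels exchanged. The duality principle \cite[Corollary 3.2]{GTM} states that $2\min R_\e$ is the supremum, over couplings of $\nu$ and $\nu^S$, of the probability that the labels agree and the inputs are within distance $\ell$. This event is closed, so the supremum is attained. Restrict an optimal coupling to the event, transpose the part with labels $0$, and average it with the part with labels $1$. We obtain a measure $\gamma$ on $\R^d\times\R^d$, with first marginal $\gamma_1$ and second marginal $\gamma_0$, such that
\begin{equation}\label{eq:dual}
\supp\gamma\subset\{|x-y|\le\ell\},\qquad \gamma_1\le P_1,\qquad\gamma_0\le P_0,\qquad \gamma(\R^d\times\R^d)=\min R_\e .
\end{equation}

\begin{proposition}\label{prop:sym}
Let $\GG$ be a closed connected subgroup of $SO(d)$ that preserves $P_0$ and $P_1$. Then the cores of every minimizer are $\GG$-invariant.
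\end{proposition}

\begin{proof}
\textbf{Step 1: [Complementary slackness]} Since $\partial F$ is null, $\gamma$-almost no pair lies in $F\times G$. Hence
\[
\min R_\e\le\gamma_1(F^c)+\gamma_0(G^c)\le P_1(F^c)+P_0(G^c)=\min R_\e .
\]
So $\gamma_1=P_1$ on $F^c$, and $\gamma(F^c\times G^c)=0$. The first projection of $\supp\gamma$ is closed by \eqref{eq:dual}, so it contains $F^c$. Rotations of $A$ by $\GG$ are minimizers too, and therefore
\begin{equation}\label{eq:slack}
gx\in F\ \text{ or }\ gy\in G\qquad\text{for all }(x,y)\in\supp\gamma,\ g\in\GG .
\end{equation}

\textbf{Step 2: [Orbits that leave $F$]} Suppose that $x\notin F$ and that the closed set $E=\{g:gx\in F\}$ is nonempty. Choose $y$ with $(x,y)\in\supp\gamma$. Then $y\in G$. If $|x-hy|<\ell$ and $g\in E$, then $ghy\notin G$, so $gh\in E$ by \eqref{eq:slack}. Thus the open set $\{h\in\GG:|x-hy|<\ell\}$ lies in $\{h:Eh\subset E\}$. The latter is a closed subsemigroup of a compact group, hence a subgroup. It is proper because $E\ne\GG$, so it has empty interior because $\GG$ is connected. It follows that $|x-hy|\ge\ell\ge|x-y|$ for all $h$. Differentiating at the identity, we get
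\begin{equation}\label{eq:horiz}
|x-y|=\ell,\qquad Zx\cdot y=0\quad\text{for every $Z$ in the Lie algebra of }\GG.
\end{equation}

\textbf{Step 3: [Invariance]} We may assume $F\neq\R^d$. Let $u$ be an interior point of $F$, and let $x$ be a nearest point of $\partial F$. Since $B(u,|x-u|)\subset F$, the point $x$ has exactly one partner $y$, and $y-x$ is a positive multiple of $x-u$.

We claim that $Zx\cdot y=0$. Otherwise, for small $t$ of one sign, $x_t=e^{tZ}x$ lies in $B(y,\ell)$ and so outside $F$. Step 2 gives $y_t\in G$ such that $(x_t,y_t)$ satisfies \eqref{eq:horiz}. As $t\to0$ we have $y_t\to y$, by uniqueness of the partner, and this gives $Zx\cdot y=0$ after all.

As $Z$ is skew, the claim implies $Zu\cdot(x-u)=0$. Hence
\[
d(e^{tZ}u,F^c)\le|e^{tZ}u-x|=d(u,F^c)+O(t^2).
\]
We finish as in Bony's invariance theorem \cite{Bony}. The last bound holds at every interior point $u$. So the nonnegative Lipschitz function $t\mapsto d(e^{tZ}u,F^c)$ has derivative zero wherever it is differentiable, and it is constant. The interior of $F$ is therefore invariant. By Lemma \ref{lem:cores}(b), so are $F$ and $G$.
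\end{proof}

\section{Singular minimizers in four and higher dimensions}\label{sec:corner}

In this section $d\ge4$ and $n=d-1$. The letter $C$ denotes constants that depend only on $d$.

\subsection{A simplex and its negative}
Let $u_1,\dots,u_n\in\R^{d-2}\times\{0\}^2$ be the vertices of a centered regular simplex, normalized by $u_k\cdot u_l=n\delta_{kl}-1$. Define $s,c,L>0$ by
\[
s^2=\frac1{2n},\qquad c^2=1-s^2,\qquad L=s^2+\frac{nc^2}{2}>1,
\]
and set
\[
a_0=-se_{d-1}-\tfrac L2e_d,\qquad a_d=se_{d-1}-\tfrac L2e_d,\qquad a_k=cu_k+(1-\tfrac L2)e_d\quad(1\le k\le n).
\]
Expanding the squares gives
\begin{equation}\label{eq:dist}
|a_i+a_j|=L\ \ (i\ne j),\qquad 4|a_0|^2=4|a_d|^2=L^2+4s^2,\qquad 4|a_k|^2=L^2+2nc^2\ \ (1\le k\le n).
\end{equation}
We will place class $1$ near the points $a_i$ and class $0$ near the points $-a_i$, with $\ell$ close to $L$. The singularity will lie between $a_0$ and $-a_d=a_0+Le_d$. The isometry
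\[
\iota(x',x_{d-1},x_d)=(-x',x_{d-1},-x_d)
\]
exchanges $a_0$ with $-a_d$, $a_d$ with $-a_0$, and $a_k$ with $-a_k$ for $1\le k\le n$.

The next lemma, proved in the Appendix, adds finitely many points so that class $0$ can come close to $a_0$ from only $d$ directions.

\begin{lemma}\label{lem:config}
For every $\theta>0$ there are finite sets $\X\supset\{a_0,\dots,a_d\}$ and $\Y=\iota\X$ such that:
\begin{enumerate}[(a)]
\item every $p$ with $|p-a_0|=L$ and $d(p,\X)\ge L$ lies in $\bigcup_{j=1}^dB(-a_j,\theta)$;
\item $\X$ and $\Y$ are contained in compact connected sets whose distance is at least $L$.
\end{enumerate}
\end{lemma}

The two opposing faces will be modeled on simplicial cones $\K,\K'\subset e_d^\perp$, generated respectively by
\[
\xi_k=su_k-ce_{d-1},\qquad \eta_k=\iota\xi_k=-su_k-ce_{d-1}\qquad(1\le k\le n).
\]
For $1\le k,l\le n$ we have
\begin{equation}\label{eq:gram}
\xi_k\cdot(a_0+a_l)=nsc\,\delta_{kl},\qquad \xi_k\cdot\eta_l=1-\tfrac12\delta_{kl}.
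\end{equation}
Define the linear map $Tx=\big((a_0+a_j)\cdot x/L\big)_{j=1}^d$. Since $a_0+a_d=-Le_d$, the first identity shows that $T$ is invertible and that
\begin{equation}\label{eq:TK}
T\K=[0,\infty)^n\times\{0\}.
\end{equation}
The second identity shows that for some $\omega=\omega(d)>0$,
\begin{equation}\label{eq:acute}
\xi\cdot\eta\ge2\omega|\xi||\eta|\qquad(\xi\in\K,\ \eta\in\K').
\end{equation}
We say that a vector $\xi$ is \emph{$\theta$-close} to a cone if its distance to the cone is at most $\theta|\xi|$.

\begin{lemma}\label{lem:matrix}
There is $\theta_0=\theta_0(d)>0$ for which the following is impossible: $M$ is a symmetric positive definite map of a linear hyperplane $V\subset\R^d$, and for each $k$ there are $\tilde\xi_k,\tilde\eta_k\in V$, within $\theta_0$ of $\xi_k,\eta_k$ respectively, such that $M\tilde\xi_k$ is $\theta_0$-close to $\K'$ and $M^{-1}\tilde\eta_k$ is $\theta_0$-close to $\K$.
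\end{lemma}

\begin{proof}
Suppose that such maps exist for a sequence $\theta_0\to0$. Normalize them to have norm one. The hyperplanes converge to $e_d^\perp$. Along a subsequence, the maps converge to a symmetric positive semidefinite map $M_*\ne0$ of $e_d^\perp$ with $M_*\K\subset\K'$.

Choose $l$ with $M_*\xi_l\ne0$. For nonzero $\xi\in\K$, \eqref{eq:acute} gives $\xi_l\cdot M_*\xi=\xi\cdot M_*\xi_l>0$, so $M_*\xi\ne0$. Along a further subsequence, the unit vectors in the direction of $M^{-1}\tilde\eta_k$ converge to some $\zeta_k\in\K$. Then $M_*\zeta_k$ is a nonnegative multiple of $\eta_k$, and it is nonzero. Hence $M_*\K=\K'$, and $M_*$ is positive definite.

Extreme rays go to extreme rays, so $M_*\xi_l=\lambda_l\eta_{\pi(l)}$ for a permutation $\pi$ and numbers $\lambda_l>0$. The matrix
\[
H_{kl}=\xi_k\cdot M_*\xi_l=\lambda_l\big(1-\tfrac12\delta_{k\pi(l)}\big)
\]
is symmetric and positive definite. For $k\neq l$ we get $H_{kl}H_{lk}<H_{kk}H_{ll}\le\lambda_k\lambda_l$, which forces $\pi(k)=l$ or $\pi(l)=k$. So the $n$ sets $\{k,\pi(k)\}$ include all $\binom n2$ pairs. Since $n\ge3$, it follows that $n=3$ and that $\pi$ is a $3$-cycle. But then one of $H_{12}H_{23}H_{31}$ and $H_{21}H_{32}H_{13}$ is eight times the other, which contradicts symmetry.
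\end{proof}

\subsection{A criterion for a singularity}
The next proposition is the main step. It deduces a singularity from rough information about the location of the cores. The number $\delta$ does not depend on the constants in Assumption \ref{ass}.

\begin{proposition}\label{prop:corner}
There are sets $\X,\Y$ as in Lemma \ref{lem:config} and a number $\delta\in(0,1/4)$, depending only on $d$, with the following property. Suppose that Assumption \ref{ass} holds and $|\ell-L|<\delta$. Let $A$ be a minimizer whose cores satisfy
\begin{equation}\label{eq:anchor}
d(x,F)<\delta\quad(x\in\X),\qquad d(y,G)<\delta\quad(y\in\Y).
\end{equation}
Then $A$ is singular.
\end{proposition}

Step 1 shows that each core has a corner. Steps 2 and 3 show that the corners are partners, and that nearby partners lie at comparable distances from them. Step 4 linearizes at the corners.

\begin{proof}
Fix $\theta>0$, small in terms of $d$, and take $\X,\Y$ from Lemma \ref{lem:config}. By compactness there is $r\in(0,\theta)$ such that
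\begin{equation}\label{eq:r}
|p-a_0|\le L+2r\ \text{ and }\ d(p,\X)\ge L-2r\quad\Longrightarrow\quad p\in\bigcup_{j=1}^dB(-a_j,\theta).
\end{equation}
We take $\delta$ to be a sufficiently small multiple of $r$.

\textbf{Step 1: [Each core has a corner]} For $1\le j\le d$ let
\[
G_j=G\cap\overline{B(-a_j,\theta)},\qquad f_j=d(\cdot,G_j)-\ell,\qquad f=(f_1,\dots,f_d).
\]
By \eqref{eq:anchor}, each $G_j$ is nonempty, $|f_j(a_0)|\le2\delta$, and every $p\in G$ has $d(p,\X)\ge L-2\delta$. So \eqref{eq:r} gives
\begin{equation}\label{eq:local}
x\in B(a_0,r),\ \ p\in G,\ \ |x-p|\le\ell\quad\Longrightarrow\quad p\in\bigcup_{j=1}^dB(-a_j,\theta).
\end{equation}

For $q\in G_j$, the gradient of $|\cdot-q|$ on $\overline{B(a_0,\theta)}$ is within $C\theta$ of $(a_0+a_j)/L$. Taking the infimum over $q$, we find that
\begin{equation}\label{eq:chart}
f-T\ \text{ is $C\theta$-Lipschitz on }\overline{B(a_0,\theta)}.
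\end{equation}
By the Lipschitz inverse function theorem, $f$ is bi-Lipschitz on this ball, and $f(B(a_0,r))$ is an open set containing $B(f(a_0),r/C)$. For small $\delta$ there is therefore a point $\bar x\in B(a_0,r)$ with $f(\bar x)=0$.

All $f_j$ are nonnegative on $F$. Conversely, if $x\in B(a_0,r)$ and all $f_j(x)>0$, then $d(x,G)>\ell$ by \eqref{eq:local}, so $x\in F$. Since $F$ is closed,
\begin{equation}\label{eq:orthant}
F\cap B(a_0,r)=\{x\in B(a_0,r):f(x)\in[0,\infty)^d\}.
\end{equation}

Exchanging the classes by means of $\iota$ gives sets $F_j=F\cap\overline{B(\iota(-a_j),\theta)}$, a bi-Lipschitz map $g=(d(\cdot,F_j)-\ell)_{j=1}^d$ on $\overline{B(-a_d,\theta)}$, and a point $\bar y$ with $g(\bar y)=0$. They have the corresponding properties. Note that $F_d=F\cap\overline{B(a_0,\theta)}$.

\textbf{Step 2: [The corners are partners]} Let $\CC$ be the set of contact pairs in $F_d\times G_d$. It has two properties.
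\begin{enumerate}[(P1)]
\item If $(x,y)\in\CC$, then $x-\bar x$ is $C\theta$-close to $\K$ and $y-\bar y$ is $C\theta$-close to $\K'$.
\item For every sufficiently short $\xi\in\K$ there is $(x,y)\in\CC$ with $|x-\bar x-\xi|\le C\theta|\xi|$. For every sufficiently short $\eta\in\K'$ there is $(x,y)\in\CC$ with $|y-\bar y-\eta|\le C\theta|\eta|$.
\end{enumerate}
For (P1), observe that $f(x)\in[0,\infty)^n\times\{0\}$, and use \eqref{eq:TK} and \eqref{eq:chart}. For (P2), take $x=f^{-1}(T\xi)$. This point lies in $F_d$ by \eqref{eq:orthant}, and it has a partner in $G_d$ because $f_d(x)=0$. The statements about $y$ follow in the same way.

For small $\theta$, (P1) and \eqref{eq:acute} give
\begin{equation}\label{eq:acute2}
(x-\bar x)\cdot(y'-\bar y)\ge\omega\,|x-\bar x|\,|y'-\bar y|\qquad\text{for all }(x,y),(x',y')\in\CC .
\end{equation}
By (P2), $\CC$ contains pairs of the form $(x,\bar y)$ and $(\bar x,y')$. Lemma \ref{lem:cores}(d) says that $(x-\bar x)\cdot(y'-\bar y)\le0$. Hence $x=\bar x$ or $y'=\bar y$, and in both cases $(\bar x,\bar y)\in\CC$.

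\textbf{Step 3: [Distances to the corners are comparable]} We claim that there is $\Lambda<\infty$, which may depend on $\nu$ and $A$, such that
\begin{equation}\label{eq:round}
\Lambda^{-1}|x-\bar x|\le|y-\bar y|\le\Lambda|x-\bar x|\qquad\text{for all }(x,y)\in\CC .
\end{equation}
By symmetry it suffices to prove the first inequality. Let $\alpha=|x-\bar x|>0$ and $\beta=|y-\bar y|$. Let $\alpha',\beta'$ be the same quantities for another pair in $\CC$. Expanding Lemma \ref{lem:cores}(d) around $(\bar x,\bar y)$ and using \eqref{eq:acute2}, we get $\alpha\beta+\alpha'\beta'\ge\omega\alpha\beta'$. Thus
\begin{equation}\label{eq:order}
\alpha'\le\omega\alpha/2\quad\Longrightarrow\quad\beta'\le2\beta/\omega .
\end{equation}

Let $E=f^{-1}([h,2h]^n\times\{0\})$ with $h=\lambda\alpha$. Since $\alpha\le2\theta$, we can choose $\lambda>0$, independently of the pair, so that $[0,2h]^n\times\{0\}\subset f(B(a_0,r))$ and $E\subset B(\bar x,\omega\alpha/2)$. Then $E$ is a compact subset of $F_d$ on which $f_1,\dots,f_n$ are positive. Fix any $\beta_1>2\beta/\omega$. By \eqref{eq:local} and \eqref{eq:order}, all partners of points of $E$ lie in the open set $B(-a_d,\theta)\cap B(\bar y,\beta_1)$. By compactness, this open set contains $G\cap E^{\ell+t}$ for small $t$. On $G\cap E^{\ell+t}$ we also have $0\le g_d<t$. As $g$ is bi-Lipschitz, the volume of this set satisfies
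\[
|G\cap E^{\ell+t}|\le C\beta_1^{\,n}t .
\]
On the other hand, for small $t$ the set $E^t\setminus F$ contains $f^{-1}([h,2h]^n\times(-t/C,0))$, so
\[
|E^t\setminus F|\ge h^nt/C .
\]
Lemma \ref{lem:cores}(e) and Assumption \ref{ass} now bound $h$ by a fixed multiple of $\beta_1$. Letting $\beta_1\downarrow2\beta/\omega$ proves the claim.

\textbf{Step 4: [Linearization]} The point $\bar z=(\bar x+\bar y)/2$ lies on $\partial A$. Suppose that $\partial A$ is twice differentiable there. Let $N$ be the continuous unit normal near $\bar z$ with $N(\bar z)=(\bar y-\bar x)/\ell$. Let $V=N(\bar z)^\perp$, and let $S:V\to V$ be the differential of $N$ at $\bar z$. The two balls in Lemma \ref{lem:cores}(c) show that the eigenvalues of the symmetric map $\e S$ lie in $[-1,1]$. By the same lemma, a pair $(x,y)\in\CC$ near $(\bar x,\bar y)$, with midpoint $z$, satisfies
\begin{equation}\label{eq:normal}
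x=z-\e N(z),\qquad y=z+\e N(z).
\end{equation}

Let $\CC_0$ be the set of limits $(\xi,\eta)$ of sequences $(x_i-\bar x,y_i-\bar y)/t_i$ with $(x_i,y_i)\in\CC$ and $t_i\downarrow0$. By \eqref{eq:normal}, each such limit has the form
\[
\xi=(I-\e S)\zeta,\qquad\eta=(I+\e S)\zeta,\qquad\zeta\in V.
\]
By (P1), $\xi$ is $C\theta$-close to $\K$ and $\eta$ is $C\theta$-close to $\K'$.

Apply (P2) to $t\xi_k$ and let $t\downarrow0$. The rescaled pairs are bounded by \eqref{eq:round}. So $\CC_0$ has an element whose first entry $\tilde\xi_k$ is within $C\theta$ of $\xi_k$. Likewise, it has an element whose second entry $\tilde\eta_k$ is within $C\theta$ of $\eta_k$. For small $\theta$, both $(\tilde\xi_k)$ and $(\tilde\eta_k)$ are bases of $V$. Hence $I\pm\e S$ are invertible, and
\[
M=(I+\e S)(I-\e S)^{-1}
\]
is symmetric and positive definite. All elements of $\CC_0$ satisfy $\eta=M\xi$. Once $C\theta\le\theta_0$, this contradicts Lemma \ref{lem:matrix}. Every smallness condition on $\theta$ involved only $d$, so the proof is complete.
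\end{proof}

\subsection{Distributions with no smooth minimizer}
From now on $\X,\Y,\delta$ are as in Proposition \ref{prop:corner}, and
\[
I_0=\{\e: L-\delta<2\e<L-\delta/2\}.
\]
For $\e\in I_0$, the $\delta/4$-neighborhoods of two sets at distance at least $L$ form an admissible pair.

\begin{theorem}\label{thm:main}
Let $d\ge4$, let $A_0\subset\R^d$ be an open ball or half-space, and let $\e_*>0$. There are an open interval $I\ni\e_*$ and a set $\mathcal U$ of distributions, open for weak convergence, such that:
\begin{enumerate}[(a)]
\item if $\nu\in\mathcal U$ satisfies Assumption \ref{ass} and $\e\in I$, then every minimizer is singular;
\item $\mathcal U$ contains a distribution for which $\rho_0,\rho_1$ are finite mixtures of isotropic Gaussians, $\{w_1\rho_1>w_0\rho_0\}=A_0$, and $\nabla(w_1\rho_1-w_0\rho_0)\ne0$ on $\partial A_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
After a dilation we may assume $\e_*\in I_0$, and we take $I=I_0$. Write $A_0=\{h>0\}$, where $h$ is affine or of the form $R^2-|x-x_0|^2$. After moving $A_0$ rigidly, we may assume $h(a_0)>0>h(-a_d)$.

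\textbf{Step 1: [A discrete problem]} By Lemma \ref{lem:config}(b) there are finite sets $\X'\supset\X$ and $\Y'\supset\Y$ at distance at least $L$, each connected by steps shorter than $L/2$. Let $Z=\X'\cup\Y'$. Choose weights $q_z>0$, large at $a_0$ and $-a_d$, so that
\[
\sum_{z\in\X'}q_zh(z)>0>\sum_{z\in\Y'}q_zh(z).
\]
For $\tau>0$, and for subsets $F',G'\subset Z$ at distance at least $L/2$, let
\[
J^0(F',G')=\sum_{z\in F'}q_ze^{\tau h(z)}+\sum_{z\in G'}q_z .
\]
If $F'\cup G'\ne Z$, this is at most $\sum_Zq_z-\min_Z q_z+O(\tau)$. If $F'\cup G'=Z$, then each of $\X',\Y'$ lies entirely in $F'$ or entirely in $G'$, and the value is $\sum_Zq_z+\tau\sum_{F'}q_zh(z)+O(\tau^2)$. We can therefore fix $\tau>0$ so that $(\X',\Y')$ is the unique maximizer. Rescale the weights so that
\[
P^0_0=\sum_{z\in Z}q_z\delta_z,\qquad P^0_1=\sum_{z\in Z}q_ze^{\tau h(z)}\delta_z
\]
define a probability distribution $\nu^0$.

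\textbf{Step 2: [Stability]} Choose $\delta'\le\delta/4$ so that the balls $B_z=B(z,\delta')$, $z\in Z$, are disjoint. For $t>0$, let $\mathcal U$ be the weakly open set of distributions with $P_i(B_z)>P_i^0(\{z\})-t$ for all $z$ and $i$.

Let $F,G$ be the cores of a minimizer as in (a). Put $F'=\{z:B_z\cap F\ne\emptyset\}$ and $G'=\{z:B_z\cap G\ne\emptyset\}$. These sets are at distance at least $\ell-2\delta'\ge L/2$. Counting the mass of the balls that a core misses gives the first inequality below. Comparing with the $\delta'$-neighborhoods of $\X'$ and $\Y'$ gives the second:
\[
J^0(F',G')+2|Z|t\ \ge\ J(F,G)\ \ge\ J^0(\X',\Y')-|Z|t .
\]
If $t$ is small in terms of the discrete problem, this forces $F'=\X'$ and $G'=\Y'$. So \eqref{eq:anchor} holds, and Proposition \ref{prop:corner} gives (a).

\textbf{Step 3: [Gaussian mixtures]} Let $w_0\rho_0=c_\sigma\sum_zq_z\varphi_{z,\sigma}$ and $w_1\rho_1=e^{\tau h}w_0\rho_0$. Here $\varphi_{z,\sigma}$ is the density of $\mathcal N(z,\sigma^2\mathrm{Id})$, and $c_\sigma$ makes the total mass one. Each $e^{\tau h}\varphi_{z,\sigma}$ is a multiple of an isotropic Gaussian density. The Bayes classifier is $A_0$, and on $\partial A_0$ we have $\nabla(w_1\rho_1-w_0\rho_0)=\tau w_0\rho_0\nabla h\ne0$. These distributions converge weakly to $\nu^0$ as $\sigma\to0$, so they eventually lie in $\mathcal U$.
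\end{proof}

\begin{remark}[Consequences for the flow]
When $A_0$ is a ball, the densities in (b) satisfy the smoothness and transversality hypotheses of \cite[Theorem 6.4]{GTM}, and the initial surface of the flow is a round sphere. Still, no classical solution can be optimal at any $\e\in I$. So the restriction to small budgets in that theorem cannot be replaced by the exclusion of a discrete set of budgets, even for generic data.

The failure is not caused by a tie between essentially different minimizers. Fix $\e\in I$, multiply $P_1$ by a factor $\lambda$ near $1$, and renormalize. Before normalization the optimal value of $J$ is convex in $\lambda$, so for all but countably many $\lambda$ all optimal pairs have the same $P_1(F)$. If $(F,G)$ and $(\tilde F,\tilde G)$ are optimal, then so are $(F\cup\tilde F,G\cap\tilde G)$ and $(F\cap\tilde F,G\cup\tilde G)$, because these pairs are admissible and have the same total value (compare \cite{BGTM}). For such $\lambda$, all minimizers therefore have the same cores. We do not claim that the set $A$ itself is unique.
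\end{remark}

For the generic statement, let $\mathcal D$ be the set of pairs $(w_0\rho_0,w_1\rho_1)$ of positive smooth functions with total integral one. We give it the topology of convergence in both $L^1(\R^d)$ and $C^\infty_{\mathrm{loc}}(\R^d)$. It is a $G_\delta$ subset of a Fr\'echet space, and hence a Baire space.

\begin{theorem}\label{thm:generic}
Let $d\ge4$. For all distributions in a dense $G_\delta$ subset of $\mathcal D$, every minimizer at every budget $\e>0$ is singular.
\end{theorem}

\begin{proof}
Let $U=\X^{\delta/4}$ and $W=\Y^{\delta/4}$, and let $D$ be a closed ball containing $(U\cup W)^L$. Consider the open condition
\begin{equation}\label{eq:open}
P_1(D\setminus U)+P_0(D\setminus W)<\min\Big\{\min_{x\in\X}P_1(B(x,\delta/4)),\ \min_{y\in\Y}P_0(B(y,\delta/4))\Big\}.
\end{equation}
For $\e\in I_0$, compare the cores of a minimizer with the admissible pair $((F\setminus D)\cup U,(G\setminus D)\cup W)$. This shows that $P_1(U\setminus F)+P_0(W\setminus G)$ is at most the left side of \eqref{eq:open}. So \eqref{eq:open} implies \eqref{eq:anchor}.

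For $\lambda>0$, let $\mathcal O_\lambda\subset\mathcal D$ be the open set on which \eqref{eq:open} holds for some translate of the configuration dilated by $\lambda$. On $\mathcal O_\lambda$, all minimizers with $\e\in\lambda I_0$ are singular.

To see that $\mathcal O_\lambda$ is dense, take a pair $q=(q_0,q_1)$ of nonnegative smooth functions with total integral one. Choose $q_1$ supported in $\lambda U$ and $q_0$ supported in $\lambda W$, each with positive integral on every ball that makes up its set. Given $p\in\mathcal D$ and $t\in(0,1)$, the pair $(1-t)p+tq(\cdot-z)$ lies in $\mathcal O_\lambda$ for large $|z|$, because the mass of $p$ in $z+\lambda D$ tends to zero. As $t\to0$, this pair converges to $p$ uniformly in $z$.

Now intersect the sets $\mathcal O_\lambda$ over rational $\lambda>0$. The intervals $\lambda I_0$ cover $(0,\infty)$.
\end{proof}

The singular points in this proof may lie far out in the tails, and they may leave every compact set as $\e\to0$. The theorem therefore does not exclude short-time smoothness when the Bayes boundary is compact.

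\section{Two Gaussian classes}\label{sec:gauss}

We now show that smoothness can fail for the model underlying quadratic discriminant analysis. On $\R^d=\R^m\times\R^k$, let
\begin{equation}\label{eq:gauss}
\rho_1\sim\mathcal N\big(0,\mathrm{diag}(\mathrm{Id}_m,\sigma^2\mathrm{Id}_k)\big),\qquad
\rho_0\sim\mathcal N\big(0,\mathrm{diag}(\sigma^2\mathrm{Id}_m,\mathrm{Id}_k)\big).
\end{equation}
For $m>k$ and small $\sigma$, the Bayes boundary is a smooth quadric $|x'|^2-|x''|^2=\mathrm{const}>0$. Let $\psi_j$ be the density of the $\chi^2$ distribution with $j$ degrees of freedom.

\begin{theorem}\label{thm:gauss}
Let $2\le k<m<2k$, let $I\subset(0,\infty)$ be a compact interval, and let $w_0,w_1>0$ be class probabilities with
\begin{equation}\label{eq:weights}
w_0\psi_k(0)<w_1\psi_m(4\e^2)\qquad\text{for all }\e\in I .
\end{equation}
There is $\sigma_0>0$ such that the following holds for $0<\sigma<\sigma_0$ and $\e\in I$. For every minimizer $A$ of the model \eqref{eq:gauss}, there are $\bar a,\bar b>0$ such that $\partial A$ contains
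\[
\Sigma=\{(x',x''):|x'|=\bar a/2,\ |x''|=\bar b/2\},
\]
and $\partial A$ is not a $C^{2,\alpha}$ hypersurface near any point of $\Sigma$, for any $\alpha\in(m/k-1,1]$.
\end{theorem}

Condition \eqref{eq:weights} is automatic for $k\ge3$, since then $\psi_k(0)=0$. For $k=2$ it holds when $w_0$ is small. In particular, there are two Gaussians in $\R^5$ for which no optimal boundary is $C^3$.

\begin{proof}
By Proposition \ref{prop:sym}, the cores are invariant under $SO(m)\times SO(k)$. We identify them with closed subsets of the quadrant $[0,\infty)^2$, with coordinates $(x_1,x_2)=(|x'|,|x''|)$. The distance between two orbits is the Euclidean distance in the quadrant. So parts (b), (d) and (e) of Lemma \ref{lem:cores} hold there, in the relative topology. On bounded sets, both $P_i$ have densities comparable to $x_1^{m-1}x_2^{k-1}$.

Take any sequence of minimizers with $\sigma\to0$ and $\e\in I$. It suffices to prove the conclusion for all late terms of some subsequence.

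\textbf{Step 1: [The limit problem]} Along a subsequence, $\ell\to\ell_\infty$, and the cores converge in the sense of Kuratowski to closed sets $F_\infty,G_\infty$ at distance at least $\ell_\infty$. Let
\[
a=\inf\{t:(t,0)\in F_\infty\},\qquad b=\inf\{t:(0,t)\in G_\infty\},\qquad
\Phi(u,v)=w_1\int_0^{u^2}\!\psi_m+w_0\int_0^{v^2}\!\psi_k .
\]
Then $a,b\in[0,\infty]$ and $a^2+b^2\ge\ell_\infty^2$. The measures $P_1,P_0$ converge weakly to measures $P_1^\infty,P_0^\infty$ carried by the first and the second axis. By the portmanteau theorem,
\[
\limsup J(F,G)\le P_1^\infty(F_\infty)+P_0^\infty(G_\infty)\le1-\Phi(a,b).
\]
If $u^2+v^2=\ell_\infty^2$ and $t>0$, the pair $([u+2t,\infty)\times[0,t],\,[0,t]\times[v+2t,\infty))$ is eventually admissible. Letting $t\to0$ gives $\liminf J(F,G)\ge1-\Phi(u,v)$. The function $\Phi$ is strictly increasing in each variable. So $(a,b)$ lies on the quarter circle of radius $\ell_\infty$ and minimizes $\Phi$ there, and equality holds above. Since the limit sets are closed,
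\begin{equation}\label{eq:rays}
F_\infty\supset[a,\infty)\times\{0\},\qquad G_\infty\supset\{0\}\times[b,\infty).
\end{equation}
Along the quarter circle, the derivative of $\Phi$ with respect to $v^2$ is $w_0\psi_k(v^2)-w_1\psi_m(u^2)$. It is negative at $v=0$ by \eqref{eq:weights}, and positive at $u=0$ because $m\ge3$. Hence $a,b>0$.

\textbf{Step 2: [A contact pair on the axes]} By \eqref{eq:rays} and the distance constraint, $x_1\ge a$ on $F_\infty$, with equality only at $(a,0)$. Likewise $y_2\ge b$ on $G_\infty$, with equality only at $(0,b)$. Let $Q=[0,3\ell_\infty]^2$. It follows that all minimizers of $x_1$ over $F\cap Q$ converge to $(a,0)$, and all minimizers of $y_2$ over $G\cap Q$ converge to $(0,b)$. We now fix a late term of the sequence, and call the two minimum values $\bar a$ and $\bar b$.

Suppose that $x$ is near $(a,0)$ and $d(x,G)>\ell$. Then $d((x_1,0),G)>\ell$ too, because points of $G\cap Q$ have $y_2\ge\bar b>x_2$ and the other points of $G$ are far away. So Lemma \ref{lem:cores}(b) gives $\bar x=(\bar a,0)\in F$. Similarly $\bar y=(0,\bar b)\in G$. By construction,
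\begin{equation}\label{eq:pos}
x-\bar x\ \text{ and }\ y-\bar y\ \text{ have nonnegative coordinates for }x\in F\cap Q,\ y\in G\cap Q .
\end{equation}
The points $\bar x,\bar y$ lie on the boundaries of their cores, so there are contact pairs $(\bar x,y)$ and $(x,\bar y)$ with $x,y\in Q$. By \eqref{eq:pos}, $(\bar x-x)\cdot(y-\bar y)\le0$. The equality case of Lemma \ref{lem:cores}(d) shows that $(\bar x,\bar y)$ is a contact pair. In particular $\Sigma\subset\partial A$.

\textbf{Step 3: [Mass balance]} Choose small relatively open squares $O_F\ni\bar x$ and $O_G\ni\bar y$ such that $x_1-y_1>\bar a/2$ and $y_2-x_2>\bar b/2$ on $O_F\times O_G$. From here on, constants may depend on the fixed term. Let $E\subset\partial G\cap O_G$ be compact. Suppose that all partners of its points lie in $O_F\cap\{x_2\le h\}$, where $h\ge0$. We claim that
\begin{equation}\label{eq:balance}
\int_{\{y_1:\,y\in E\}}u^{m-1}\,du\le Ch^k .
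\end{equation}

For small $t$, the open vertical segment of length $t$ below any $y\in E$ is at distance less than $\ell$ from a partner of $y$. It therefore lies in $E^t\setminus G$. So $P_0(E^t\setminus G)$ is at least $t/C$ times the left side of \eqref{eq:balance}.

On the other hand, as $t\to0$ the set $F\cap E^{\ell+t}$ lies in $O_F\cap\{x_2\le h+o(1)\}$. On this set $\ell\le d(\cdot,E)<\ell+t$, and on $O_F$ the function $d(\cdot,E)$ increases in $x_1$ at rate at least $1/C$. Each horizontal line thus meets the set in length at most $Ct$, and $P_1(F\cap E^{\ell+t})\le Ct(h+o(1))^k$. Lemma \ref{lem:cores}(e) gives \eqref{eq:balance}. The analogous bound holds with the classes, the coordinates, and $m,k$ exchanged.

\textbf{Step 4: [The contact pairs near the axes]} We first show that $\bar y$ is the only partner of $\bar x$. Suppose that $y^*$ is another. By \eqref{eq:pos} and $|y^*-\bar x|=\ell$, both coordinates of $y^*-\bar y$ are positive unless $y^*=(2\bar a,\bar b)$. That point is excluded, because minimizers of $y_2$ over $G\cap Q$ are near $(0,b)$.

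If $(x,y)$ is a contact pair with $y$ near $\bar y$, then $y^*-y$ has positive coordinates and $(\bar x-x)\cdot(y^*-y)\ge0$. So $x=\bar x$ by \eqref{eq:pos}. Near $\bar y$, then, $\partial G$ lies on the circle $\partial B(\bar x,\ell)$. As $G$ is the closure of its interior, it coincides there with the complement of $B(\bar x,\ell)$. A short arc of the circle now violates \eqref{eq:balance} with $h=0$. This proves the assertion. In the same way, $\bar x$ is the only partner of $\bar y$.

It follows that for $x$ near $\bar x$, all nearest points of $G$ are near $\bar y$. Hence, near $\bar x$, the function $d(\cdot,G)$ differs from $(\bar ax_1-\bar bx_2)/\ell$ by a function with arbitrarily small Lipschitz constant. By Lemma \ref{lem:cores}(b), $\partial F$ is locally a strictly increasing Lipschitz graph over an interval $0\le x_2<h_0$. Similarly, near $\bar y$, the set $\partial G$ is a strictly increasing Lipschitz graph over an interval $0\le y_1<h_0$. Points near the end of either graph have all their partners on the other.

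Let $(x,y)$ be a contact pair near $(\bar x,\bar y)$ with $y_1>0$. Let $E$ be the part of the graph $\partial G$ over $[0,y_1/2]$. By Lemma \ref{lem:cores}(d), the partners of its points have second coordinate at most $x_2$. So \eqref{eq:balance} gives $y_1^m\le Cx_2^k$, and the exchanged bound gives $x_2^k\le Cy_1^m$. Write $z$ and $\bar z$ for the midpoints of $(x,y)$ and $(\bar x,\bar y)$. Since $m>k$, the graph description gives $|z-\bar z|\asymp y_1$. We have thus found contact pairs with $0<|z-\bar z|\to0$ and
\begin{equation}\label{eq:power}
x_2\asymp|z-\bar z|^{m/k}.
\end{equation}

\textbf{Step 5: [Loss of regularity]} Fix unit vectors $v'\in\R^m$ and $v''\in\R^k$, and embed the quadrant in $\R^d$ by $(x_1,x_2)\mapsto(x_1v',x_2v'')$. Then $\bar z$ becomes an arbitrary point of $\Sigma$. Suppose that $\partial A$ is $C^{2,\alpha}$ near $\bar z$. The plane of the quadrant contains the normal $N(\bar z)=(\bar y-\bar x)/\ell$, so near $\bar z$ it meets $\partial A$ transversally in a $C^{2,\alpha}$ curve. This curve contains the midpoints in \eqref{eq:power}. Let $u$ be arclength along it, measured from $\bar z$. The function $(z-\e N(z))\cdot(0,v'')$ is $C^{1,\alpha}$ in $u$ and vanishes at $u=0$. It therefore equals $\mu u+O(|u|^{1+\alpha})$ for some $\mu$. At the midpoints it equals $x_2\asymp|u|^{m/k}$, by Lemma \ref{lem:cores}(c). This is impossible when $1<m/k<1+\alpha$.
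\end{proof}

\section{Conclusion}\label{sec:conclusion}

In dimension $d\ge4$, analytic positive densities and a nondegenerate Bayes boundary do not guarantee an optimal adversarial classifier with $C^2$ boundary, and perturbing the data does not restore one. Any extension of the flow of \cite{GTM} to all budgets must therefore allow non-classical solutions. Several questions are not settled here.

\begin{enumerate}
\item We do not decide whether smooth positive densities always admit a $C^2$ minimizer when $d=2$ or $d=3$. For $d=3$ the cones $\K$ and $\K'$ coincide, and our obstruction disappears.
\item Theorem \ref{thm:main} gives an interval of singular budgets. It does not describe how the classical flow first breaks down or stops being optimal.
\item Proposition \ref{prop:corner} produces one point at which the boundary is not twice differentiable. It would be interesting to know how large the set of such points can be forced to be.
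\item Theorem \ref{thm:gauss} is an upper bound on regularity, and its proof uses repeated eigenvalues. We have not shown that the exponent is attained, and we have not treated general covariances.
\end{enumerate}

\appendix
\section{Properties of the simplex configuration}

\begin{proof}[Proof of Lemma \ref{lem:config}]
Let $|p-a_0|=L$ and $p\notin\{-a_1,\dots,-a_d\}$. Since $T$ is invertible, we can write
\[
p=a_0-\sum_{j=1}^dt_j(a_0+a_j),\qquad \tau=\sum_{j=1}^dt_j .
\]

\textbf{Step 1: [Nonnegative coefficients]} Suppose that all $t_j\ge0$. We show that $|p-a_j|<L$ for some $j$. The triangle inequality gives $\tau\ge1$. For $1\le j\le d$ let $\beta_j=4|a_j|^2-L^2>0$ and $\mu_j=|a_j-a_0|^2/\beta_j$. Explicitly, $\mu_d=1$ and $\mu_k=L/(nc^2)$ for $k\le n$. By \eqref{eq:dist}, the affine function $\phi_j=|\cdot-a_j|^2-|\cdot-a_0|^2$ satisfies $\phi_j(-a_i)=\beta_j\delta_{ij}$ for $1\le i\le d$. Also $\phi_j(a_0)=\mu_j\beta_j$. Hence
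\[
\phi_j(p)=\beta_j\big(t_j-\mu_j(\tau-1)\big).
\]
The point $o=(L/2-s^2)e_d$ satisfies
\[
\frac L{c^2}\,o=-a_0-\sum_{j=1}^d\mu_ja_j,\qquad |o-a_0|^2=L^2-(n-1)s^2c^2<L^2 .
\]
Therefore
\[
p=(\tau-1)\frac L{c^2}\,o+\sum_{j=1}^d\frac{\phi_j(p)}{\beta_j}\,(-a_j),
\]
and the coefficients sum to one because $\sum_j\mu_j=1+L/c^2$. If all $\phi_j(p)$ were nonnegative, this would be a convex combination of points of $\overline{B(a_0,L)}$, none of them equal to $p$. That is impossible, since $p$ is an extreme point of the ball. So some $\phi_j(p)$ is negative, as claimed.

\textbf{Step 2: [A negative coefficient]} If some $t_j<0$, there is a vector $h$ with
\begin{equation}\label{eq:h}
h\cdot(a_0+a_j)>0\qquad(1\le j\le d)
\end{equation}
and $h\cdot(p-a_0)>0$. By Step 1, this applies to every point of the compact set
\[
K=\partial B(a_0,L)\setminus\bigcup_{j=1}^d\big(B(-a_j,\theta)\cup B(a_j,L)\big).
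\]
So there is a finite set $H$ of vectors satisfying \eqref{eq:h} such that $\max_{h\in H}h\cdot(p-a_0)$ has a positive lower bound on $K$. For small $\lambda>0$, the balls $B(a_0+\lambda h,L)$, $h\in H$, cover $K$. Thus $\X=\{a_0,\dots,a_d\}\cup(a_0+\lambda H)$ satisfies (a).

\textbf{Step 3: [Connecting the points]} Let $\hat\X$ be the union of the rays $\{ta_i:t\ge1\}$ and the segments $[a_0,a_0+\lambda h]$, $h\in H$. We check that $\hat\X$ and $\iota\hat\X$ are at distance at least $L$. For $i\ne j$, \eqref{eq:dist} gives
\[
2a_i\cdot(a_i+a_j)=L^2+|a_i|^2-|a_j|^2\ge L^2-L>0 .
\]
Projecting onto $a_i+a_j$, we obtain $|ta_i+t'a_j|\ge|a_i+a_j|\ge L$ for all $i,j$ and all $t,t'\ge1$. By \eqref{eq:h}, the same projection handles a segment and the ray through $-a_j$ when $j\ge1$. For $j=0$ the distance is at least $2|a_0|-\lambda|h|$, which exceeds $L$ for small $\lambda$. Applying $\iota$ handles the rays of $\hat\X$ and the segments of $\iota\hat\X$. Finally, \eqref{eq:h} with $j=d$ shows that the segments lie in $\{x_d\le-L/2\}$, so their images lie in $\{x_d\ge L/2\}$.

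In particular, no direction $a_i/|a_i|$ equals a direction $-a_j/|a_j|$. The unit sphere has dimension at least three, so it contains disjoint compact arcs $\Gamma_1$ and $\Gamma_0$ passing through the first and the second family of directions. Truncate the rays at a large radius $R$, add $R\Gamma_1$ to $\hat\X$, and add $R\Gamma_0$ to $\iota\hat\X$. The resulting sets are compact and connected. Their distance is still at least $L$ when $R$ is large, which proves (b).
\end{proof}

\end{document}
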